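# A REASSIGNMENT PROOF OF THE MYUNG–TCHA LIFTING THEOREM FOR THE SIMPLE PLANT LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Myung and Tcha showed that the covering inequalities of the simple plant location problem can be lifted when every customer is served by a cheapest open plant. We prove their theorem by opening one plant, moving some customers to it, and applying the unlifted inequality to the result. The proof uses no submatrices and no properties of covering numbers. The same argument justifies their sequential lifting procedure, and applies to any valid inequality $ax-by\le d$ with $b\ge 0$.

## 1. Introduction

Given a set $I$ of plants and a set $J$ of customers, the simple plant location problem (SPLP) is

$$
\begin{aligned}
(P)\qquad \min\quad & \sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i \\
\text{s.t.}\quad & \sum_{i\in I}x_{ij}=1, && j\in J, && (1)\\
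& x_{ij}\le y_i, && i\in I,\ j\in J, && (2)\\
& x_{ij}\ge 0, && i\in I,\ j\in J, && (3)\\
& y_i\in\{0,1\}, && i\in I. && (4)
\end{aligned}
$$

Here $y_i=1$ means that plant $i$ is open, at cost $f_i$. The variable $x_{ij}$ is the share of customer $j$'s demand met by plant $i$, and $c_{ij}$ is the cost of meeting all of it from there.

The valid inequalities of $(P)$ were studied by Cornuéjols and Thizy [4] and Cho et al. [2,3], and later by Galli et al. [6]. Myung and Tcha [10] observed that a cut need only hold on the *efficient region*, the convex hull of the solutions in which each customer uses a cheapest open plant. Such an inequality may remove feasible integer points, in which case they call it a *feasible region reduction cut* (FRRC). The same kind of region occurs when customers choose plants by preference, as in Hanjoul and Peeters [8]. Inequalities for that model were given by Cánovas et al. [1] and Vasilyev et al. [11].

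The purpose of this paper is to simplify the proof of the main result of [10], its Theorem 6, which lifts a covering inequality over the efficient region. The only earlier proof we know is the original one. It first identifies customers who contribute nothing to the inequality. It then deletes their columns from the defining matrix, invokes a second covering inequality for the submatrix, compares the two covering numbers, and translates the bound back to the full matrix.

We keep the first observation and replace all the remaining steps by one: open a plant and move some of those customers to it. The new solution need not be efficient, but it is feasible, so the given inequality applies to it. The move itself is classical. It is the add step of Kuehn and Hamburger [9], and is standard in the analysis of local search [7]. What we contribute is its use in this lifting theorem.

Section 2 recalls the covering inequalities, and Section 3 defines the efficient region. Section 4 gives the proof, and then extends it to several variables and general coefficients. The last section contains concluding remarks. No proof below relies on a cited result.

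## 2. Covering inequalities for the SPLP

We follow the notation of [10]. Let $F$ denote the convex hull of the feasible solutions of $(P)$, and put $A=I\times J$. Take nonempty sets $I^S\subseteq I$ and $J^S\subseteq J$, and a 0-1 matrix $S=(s_{ij})$ indexed by $I^S\times J^S$ with a one in every row and every column. Write

$$I_j^S=\{i\in I^S: s_{ij}=1\},\qquad A^S=\{(i,j): j\in J^S,\ i\in I_j^S\}.$$

The covering number $\beta$, written $\beta(G^S)$ in [10], is the least size of a set of plants meeting $I_j^S$ for every $j\in J^S$. The *covering inequality* of $S$ is

$$L(x,y):=\sum_{j\in J^S}\sum_{i\in I_j^S}x_{ij}-\sum_{i\in I^S}y_i\ \le\ |J^S|-\beta. \tag{5}$$

At a 0-1 solution, $L$ is the number of customers $j\in J^S$ served from $I_j^S$, less the number of open plants in $I^S$.

The lifting theorem takes the validity of (5) as its hypothesis. This hypothesis is known always to hold. We include the reason for completeness, although the proof of the theorem does not use it.

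**Proposition 1** (see Cho et al. [2,3]) *Inequality (5) is valid for $F$.*

**Proof:**
In a feasible solution, let $O$ be the set of open plants of $I^S$, and let $U=\{j\in J^S: I_j^S\cap O=\emptyset\}$. By (1)–(3), $L\le |J^S|-|U|-|O|$. Adding to $O$ one plant of $I_j^S$ for each $j\in U$ gives a set meeting every $I_j^S$, so $|O|+|U|\ge\beta$. □

## 3. Efficient solutions of (P)

Call a feasible 0-1 solution *efficient* if each customer is served by an open plant of least cost for that customer. The efficient region $\widehat F$ is the convex hull of these solutions. It lies in $F$ and contains an optimal solution of $(P)$. For $(i,j)\in A$, put

$$I^<(i,j)=\{k\in I: c_{kj}<c_{ij}\},\qquad I^>(i,j)=\{k\in I: c_{kj}>c_{ij}\}.$$

Ties are allowed here. In [10] they are broken in advance, and that setting is recovered by reading $c_{ij}$ in these definitions as the rank of plant $i$ for customer $j$.

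We need just one property of efficient solutions, which also underlies [10]. If $x_{i'j'}=x_{ij}=1$ in an efficient solution, then

$$i\notin I^>(i',j),\qquad i\notin I^<(i',j'),\qquad\text{and}\qquad i=i'\ \text{ if } j=j'. \tag{6}$$

Indeed, $j$ uses $i$ while $i'$ is open, $j'$ uses $i'$ while $i$ is open, and each customer has only one supplier.

## 4. Generating FRRC's by reassignment

We first prove the theorem of Myung and Tcha. We then make several moves at once to obtain more general cuts.

### 4.1. Lifting a covering inequality

For $(i',j')\in A\setminus A^S$, define

$$J^S(i',j')=\{j\in J^S:\ I_j^S\subseteq I^>(i',j),\ \text{ or }\ I_j^S\subseteq I^<(i',j'),\ \text{ or }\ j=j'\}. \tag{7}$$

**Theorem 2** (Myung and Tcha [10, Theorem 6]) *Assume that (5) holds on $F$. Let $(i',j')\in A\setminus A^S$ and*

$$\rho=\max\Big(1,\ \max_{h\in I^S}\big|\{j\in J^S(i',j'): s_{hj}=1\}\big|\Big).$$

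*Then every point of $\widehat F$ satisfies*

$$L(x,y)+(\rho-1)x_{i'j'}\le |J^S|-\beta. \tag{8}$$

**Proof:**
It suffices to consider an efficient solution $(x,y)$ with $x_{i'j'}=1$ and $\rho>1$, since otherwise (8) reduces to (5). No customer $j\in J^S(i',j')$ is served from $I_j^S$: the three alternatives in (7) would contradict the three parts of (6), the last because $(i',j')\notin A^S$.

Take a plant $h$ attaining $\rho$. Open it if it is closed, and move to it the $\rho$ customers $j\in J^S(i',j')$ with $s_{hj}=1$. The moves raise $L$ by $\rho$, and the opening lowers it by at most 1. The new solution $(\bar x,\bar y)$ is feasible, so (5) gives

$$L(x,y)+\rho-1\ \le\ L(\bar x,\bar y)\ \le\ |J^S|-\beta. \qquad\square$$

### 4.2. Lifting general inequalities in several variables

The proof above never uses the meaning of the right-hand side of (5), so it is not confined to covering inequalities. For $(i',j')\in A$ and $j\in J$, let $R_j(i',j')$ be the set of plants $i$ satisfying (6). This set contains $i'$, and so is nonempty.

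**Theorem 3** *Let*

$$M(x,y):=\sum_{i\in I}\sum_{j\in J}a_{ij}x_{ij}-\sum_{i\in I}b_iy_i\le d$$

*be valid for $F$, with all $b_i\ge0$. For $t=1,\dots,r$, choose a pair $(i_t,j_t)\in A$, a plant $h_t\in I$ and a set $K_t\subseteq J$. Pairs and plants may be repeated, but the sets $K_t$ must be pairwise disjoint. Put*

$$\gamma_t=\sum_{j\in K_t}\Big(a_{h_tj}-\max_{i\in R_j(i_t,j_t)}a_{ij}\Big)-b_{h_t}.$$

*Then every point of $\widehat F$ satisfies*

$$M(x,y)+\sum_{t=1}^r\gamma_t\,x_{i_tj_t}\le d. \tag{9}$$

**Proof:**
Let $(x,y)$ be efficient, and let $T=\{t: x_{i_tj_t}=1\}$. For each $t\in T$, open $h_t$ if it is closed and move all customers of $K_t$ to it. The sets $K_t$ are disjoint, so this defines a feasible solution $(\bar x,\bar y)$.

For $t\in T$ and $j\in K_t$, the old supplier of $j$ lies in $R_j(i_t,j_t)$ by (6). Moving $j$ therefore adds to $M$ at least the term for $j$ in $\gamma_t$. Since $b\ge0$, the openings subtract at most $\sum_{t\in T}b_{h_t}$. Hence

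$$M(x,y)+\sum_{t\in T}\gamma_t\le M(\bar x,\bar y)\le d. \qquad\square$$

One special case is the sequential procedure stated without proof after Theorem 6 of [10].

**Corollary 4** *Let $(i_1,j_1),\dots,(i_r,j_r)$ be distinct pairs in $A\setminus A^S$, and put*

$$D_t=J^S(i_t,j_t)\setminus\bigcup_{u<t}J^S(i_u,j_u),\qquad 
\rho_t=\max\Big(1,\ \max_{h\in I^S}\big|\{j\in D_t: s_{hj}=1\}\big|\Big).$$

*Then every point of $\widehat F$ satisfies*

$$L(x,y)+\sum_{t=1}^r(\rho_t-1)x_{i_tj_t}\le |J^S|-\beta.$$

**Proof:**
Terms with $\rho_t=1$ vanish. For every other $t$, take $h_t$ attaining $\rho_t$ and put $K_t=\{j\in D_t: s_{h_tj}=1\}$. These sets are disjoint because the $D_t$ are. Apply Theorem 3 to (5), which is valid by Proposition 1. For $j\in K_t$, we have $a_{h_tj}=1$, while $R_j(i_t,j_t)\cap I_j^S=\emptyset$ by (6) and (7). Thus $\gamma_t=|K_t|-1=\rho_t-1$. □

Because a pair may be repeated, Theorem 3 can improve on Theorem 2 even for a covering inequality.

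**Example 4.1.** We use the instance of Erlenkotter [5] with five plants and eight customers, with ties broken as in [10]. Inequality (13) of [10] has $I^S=\{1,2,3,5\}$ and $J^S=\{1,2,3,5,6,8\}$. Table 1 contains all the data needed.

Table 1. Rankings and the sets $I_j^S$

| $j$ | plants, cheapest first | $I_j^S$ |
|---|---|---|
| 1 | 1, 5, 3, 4, 2 | {1, 3} |
| 2 | 5, 1, 4, 3, 2 | {3, 5} |
| 3 | 1, 3, 5, 4, 2 | {1, 5} |
| 5 | 3, 2, 1, 4, 5 | {1, 2} |
| 6 | 4, 5, 2, 3, 1 | {2, 5} |
| 8 | 4, 2, 3, 5, 1 | {2, 3} |

The sets $I_j^S$ are the six two-element subsets of $I^S$. So $\beta=3$, and (5) reads $L\le3$. For the pair $(4,1)$ we have $J^S(4,1)=\{1,2,3,6,8\}$ and $\rho=3$, and Theorem 2 gives $L+2x_{41}\le3$.

Now use this pair twice in Theorem 3, with $h_1=3$, $K_1=\{1,2,8\}$ and $h_2=5$, $K_2=\{3,6\}$. Then $\gamma_1=2$ and $\gamma_2=1$, so

$$L(x,y)+3x_{41}\le 3 \tag{10}$$

is valid for $\widehat F$. The coefficient 3 is best possible, since opening plant 4 alone gives an efficient solution with $L=0$ and $x_{41}=1$.

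To see that (10) is an FRRC, open plants 2 and 4, serve customers 5, 6 and 8 from plant 2, and serve the rest from plant 4. This solution is feasible, and the left-hand side of (10) equals 5.

## 5. Conclusions

The lifting theorem of Myung and Tcha follows from evaluating the given inequality at one neighbouring feasible solution. Its coefficient $\rho-1$ accounts for $\rho$ customers moved and one plant opened. Moves on disjoint sets of customers can be made together, which proves the sequential procedure and extends the lifting to valid inequalities $ax-by\le d$ with $b\ge0$. We do not claim that the resulting coefficients are best possible in general.

## References

[1] L. Cánovas, S. García, M. Labbé and A. Marín, "A strengthened formulation for the simple plant location problem with order", *Operations Research Letters* 35 (2007) 141-150.

[2] D.C. Cho, E.L. Johnson, M.W. Padberg and M.R. Rao, "On the uncapacitated plant location problem I: Valid inequalities and facets", *Mathematics of Operations Research* 8 (1983) 579-589.

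[3] D.C. Cho, M.W. Padberg and M.R. Rao, "On the uncapacitated plant location problem II: Facets and lifting theorems", *Mathematics of Operations Research* 8 (1983) 590-612.

[4] G. Cornuéjols and J.M. Thizy, "Some facets of the simple plant location polytope", *Mathematical Programming* 23 (1982) 50-74.

[5] D. Erlenkotter, "A dual-based procedure for uncapacitated facility location", *Operations Research* 26 (1978) 992-1009.

[6] L. Galli, A.N. Letchford and S.J. Miller, "New valid inequalities and facets for the simple plant location problem", *European Journal of Operational Research* 269 (2018) 824-833.

[7] A. Gupta and K. Tangwongsan, "Simpler analyses of local search algorithms for facility location", arXiv:0809.2554 (2008).

[8] P. Hanjoul and D. Peeters, "A facility location problem with clients' preference orderings", *Regional Science and Urban Economics* 17 (1987) 451-473.

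[9] A.A. Kuehn and M.J. Hamburger, "A heuristic program for locating warehouses", *Management Science* 9 (1963) 643-666.

[10] Y.-S. Myung and D.-W. Tcha, "Feasible region reduction cuts for the simple plant location problem", *Journal of the Operations Research Society of Japan* 39 (1996) 614-622.

[11] I. Vasilyev, X. Klimentova and M. Boccia, "Polyhedral study of simple plant location problem with order", *Operations Research Letters* 41 (2013) 153-158.
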